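# Repeated Data Splitting without Stability: Asymptotic Normality and the Shortest Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging over random data splits removes the over-fitting bias of a treatment effect estimator, but the average need not be asymptotically normal when model selection is unstable. We show that stability can be dispensed with. For an arbitrary learning procedure with negligible single-split bias, a suitable reweighting of its subsample fits gives an estimator that is asymptotically normal given its estimated variance. If the procedure is trained on a fraction $r$ of the data, the variance can be brought within a factor arbitrarily close to $\kappa(r)=\max_{k\ge1}kr^{k-1}$ of the full-sample variance. We also show that no confidence interval can improve on this factor in general. In particular, training on less than half of the data costs no first-order efficiency. For the sparse linear model, we obtain valid inference after any selector that retains the active covariates and selects $o(n)$ variables.

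**Keywords:** Cross-fitting; Data splitting; Post selection inference; Stein's method.

## 1 Introduction

Data splitting is the simplest protection against the bias caused by model selection. This article asks how much it has to cost. Suppose that we observe $n$ independent copies of $O=(Y,D,X)$ from the model

$$Y=\alpha D+X^{\mathrm T}\beta+\varepsilon,\qquad \mathbb E(\varepsilon\mid D,X)=0,\tag{1.1}$$

where $\alpha$ is the treatment effect and $\beta\in\mathbb R^p$ is sparse. One may select a model with a fraction $r$ of the data and estimate $\alpha$ from the rest. This works for any selector that does not under-fit, but it multiplies the variance by $1/(1-r)$.

Wang, He and Xu (2020) proposed to recover the loss by averaging over many splits, a method they called R-Split. Their normality theorem rests on two stability conditions, their Assumptions 3 and 4. The second requires the averaged regression weights to be asymptotically independent of the errors. These conditions give up the main attraction of a single split, which is that the selector may be arbitrary.

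The issue is not specific to (1.1). Let $O\sim P$, and let a *learner* be any measurable rule that turns $m\le rn$ observations into a function $\psi$, called a score, whose mean $P\psi$ is close to $\alpha$. A single split averages $\psi$ over the remaining observations. We write

$$v_n=\mathbb E\{\operatorname{Var}_P(\psi)\}$$

and call $v_n/n$ the full-sample variance. It is the variance we would obtain if the training data were free and all $n$ observations could be used for estimation.

Existing methods either restrict the learner or fall short of this benchmark. Central limit theorems for cross-fitting assume that the score converges or is stable (Chernozhukov et al., 2018; Bayle et al., 2020; Austern and Zhou, 2025). Fava (2026) weakens stability at the cost of a locality condition. Aggregated $p$-values (Meinshausen et al., 2009) allow any learner but are conservative. Sequential estimators (Luedtke and van der Laan, 2016; Shi et al., 2021) also allow unstable learners. They reach full efficiency when the learner already works with $o(n)$ observations, which is not so if $n$ is within a constant factor of what selection requires.

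The closest work is Du et al. (2026). They determine the worst mean squared error of repeated cross-validation over all learners. With many repetitions, their inflation factor equals

$$\kappa(r)=\max_{k\in\{1,2,\dots\}}kr^{k-1}\tag{1.2}$$

at the training fractions $r=1/2,2/3,3/4,\dots$. They also prove that normal intervals widened by their factor can undercover at every level. At small levels, no fixed factor below the single-split value $1/(1-r)$ is enough.

In the first part of the paper, we show that this obstacle disappears when the scores share a target and may be weighted unequally. For every learner and every $r<1$, we construct an asymptotically normal estimator, with a consistent standard error, whose variance factor is arbitrarily close to $\kappa(r)$. In the second part, we show that no confidence interval, whether or not it uses data splitting, has a smaller factor in general. Table 1 compares the factors.

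| Training fraction $r$ | 0.3 | 0.5 | 2/3 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Single split, $1/(1-r)$ | 1.43 | 2 | 3 | 5 | 10 |
| Optimal, $\kappa(r)$ | 1 | 1 | 1.33 | 2.05 | 3.87 |

Table 1: Squared interval length relative to the full-sample benchmark.

Several ingredients are known. Minimum variance weighting goes back at least to the generalized method of moments (Hansen, 1982). That bagging limits the influence of single observations was shown by Soloff et al. (2024). Our use of Stein's method is in the spirit of Chatterjee (2008, 2009). The variance inequality behind (1.2) is the Hoeffding decomposition argument of Du et al. (2026), adapted to our splits. The new step is a weighting that makes any learner insensitive to small coordinated changes in all observations, together with a proof that this property yields normality.

Section 2 gives a motivating example. Section 3 presents the method and the main theorem, and Section 4 the lower bound. Section 5 returns to model (1.1), and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

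## 2 Repeated splitting with an unstable learner

### 2.1 Notations

The distribution $P$, the target $\alpha$ and the learner may all change with $n$. A randomized learner is covered by attaching a random seed to each observation. Let $[n]=\{1,\dots,n\}$. For $A\subset[n]$, let $\psi_A$ be the score trained on the first $m$ observations indexed by $A$, with $\psi_A=0$ if $|A|<m$. Put $\bar\psi_A=\psi_A-P\psi_A$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(P)$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for Hilbert space norms, including the Frobenius norm of a matrix. Convergence in distribution is denoted by $\rightsquigarrow$. The standard normal distribution function and density are $\Phi$ and $\phi$. For a fixed $q\in(0,1)$, let $z=\Phi^{-1}(1-q/2)$.

### 2.2 Why averaging is not enough

**Example 1.** Let $Y=\alpha D+\varepsilon$ and $D=X+V$, where $X,V,\varepsilon$ are independent standard normal variables. The selector keeps $X$ when its fitted coefficient in the training sample is positive, so it never under-fits. The least squares influence function is $D\varepsilon/2$ without $X$, and $D\varepsilon/2-(X-V)\varepsilon/2$ with $X$.

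Let $\xi_1,\xi_2$ be the independent normal limits of the standardized full-sample sums of $D\varepsilon$ and $(X-V)\varepsilon$. Put $c=\{r/(1-r)\}^{1/2}$. In the limit, each split contributes an independent $W\sim N(0,1)$. It selects $X$ when $W>-c\xi_2$, and its test-sample version of $\xi_2$ is $\xi_2-cW$. Letting first $n$ and then the number of splits grow, the scaled error of R-Split tends in distribution to

$$\{\xi_1-\xi_2\Phi(c\xi_2)+c\,\phi(c\xi_2)\}/\sqrt2 .$$

The term in $\xi_2$ is nonconstant and bounded above. By Cramér's decomposition theorem, the limit is not normal.

The difficulty is that the frequency with which each model is selected depends on the errors. The example also suggests a remedy. Among combinations of the two scores with weights summing to one, the one with least variance does not depend on these frequencies. It only requires that both models be selected occasionally. The next section turns this observation into a general method.

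## 3 Reweighted data splitting

### 3.1 W-Split

Fix $\rho,\pi\in(0,1)$ with $\rho\pi>r$. Any $\rho>r$ is allowed, and for $r<1/2$ we take $\rho=1/2$. Besides $O_1,\dots,O_n$, we use an independent pilot sample of size $N=o(n)$. Setting it aside has no first-order cost. The remaining tuning parameters are an integer $B$ and a number $R>1$.

**Algorithm 1 (W-Split).** For $b=1,\dots,B$, independently:

- **Step 1.** Put each $i\in[n]$ into a set $S_b$ independently with probability $\rho$.
- **Step 2.** Draw $B$ subsets of $S_b$, each keeping every index independently with probability $\pi$. Train the learner on them to obtain $\psi_{b1},\dots,\psi_{bB}$.
- **Step 3.** Let $\widehat G_b$ be the empirical covariance matrix of these scores in the pilot sample. Compute
$$\widehat w_b(t)=\mathop{\arg\min}_{w_1+\dots+w_B=1}\Big\{w^{\mathrm T}\widehat G_bw+\frac Bt|w|^2\Big\},\qquad \widehat w_b=\frac1{\log R}\int_1^R\widehat w_b(t)\,\frac{dt}t,$$
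and set $\widehat\psi_b=\sum_l\widehat w_{bl}\psi_{bl}$.
- **Step 4.** Let $\widehat\alpha_b$ be the average of $\widehat\psi_b(O_i)$ over $i\notin S_b$, or zero if there is no such $i$.

The final estimate is $\widetilde\alpha=B^{-1}\sum_b\widehat\alpha_b$.

The vector $\widehat w_b(t)$ is proportional to $(I+t\widehat G_b/B)^{-1}\mathbf 1$. The average over $\log t$ lets a rarely selected fit enter the combination gradually, and it is the source of the stability that we prove.

For the standard error, define

$$\widehat e_i=\frac1{(1-\rho)B}\sum_{b}1_{(i\notin S_b)}\{\widehat\psi_b(O_i)-\widehat\alpha_b\},$$

$$\widehat\Gamma=\frac1{1-\rho}\sum_{i=1}^n\widehat e_i\Big\{\frac{\widehat e_i}n+\frac1B\sum_b(1_{(i\in S_b)}-\rho)(\widehat\alpha_b-\widetilde\alpha)\Big\},\qquad \widehat\sigma^2=\max(\widehat\Gamma,0).\tag{3.1}$$

Up to scale, the inner sum is the covariance used in the infinitesimal jackknife of Efron (2014). Here it is multiplied by the averaged score instead of being squared.

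### 3.2 Theoretical investigation of W-Split

**Assumption 1.** The training size satisfies $m\le rn$. For every training sample, $\operatorname{Var}_P(\psi)\le C_0^2$ and $|\psi|\le K$, where $C_0$ is a constant and $1\le K=n^{o(1)}$.

**Assumption 2.** The tuning parameters satisfy $R\to\infty$, $R=n^{o(1)}$, $B/R^2\to\infty$ and $\sqrt n\le N=o(n)$.

**Assumption 3.** The bias of a single fit satisfies $R\,n\,\mathbb E(P\psi-\alpha)^2\to0$.

**Assumption 4.** There is a nonrandom $h=h_n\in\mathcal H$ with $\|h\|=O(1)$ and $R\,\mathbb E\{P(\psi h)-1\}^2\to0$.

**Theorem 1 (Asymptotic normality for an arbitrary learner).** *Under Assumptions 1–3, the following hold.*

*(a) The pair $(\sqrt n(\widetilde\alpha-\alpha),\widehat\sigma^2)$ is tight. Each of its subsequential limits has the form $(\sigma\xi,\sigma^2)$, where $\xi\sim N(0,1)$ is independent of $\sigma\ge0$.*

*(b) $n\,\mathbb E(\widetilde\alpha-\alpha)^2=\mathbb E\widehat\sigma^2+o(1)\le\kappa(\rho)v_n+o(1)$.*

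*(c) If Assumption 4 also holds, then $\sqrt n(\widetilde\alpha-\alpha)/\widehat\sigma\rightsquigarrow N(0,1)$.*

None of the assumptions restricts how the score reacts to changes in the training data. Assumption 1 covers uniformly sub-exponential scores after truncation at $\log^2n$. Since $R$ may grow arbitrarily slowly, Assumption 3 asks only that the bias be $o(n^{-1/2})$ in mean square. Assumption 4 serves only to exclude a vanishing variance. In model (1.1), it holds with $h$ proportional to $D\varepsilon$.

Without Assumption 4, parts (a) and (b) show that for every fixed $\epsilon>0$ the interval

$$\widetilde\alpha\pm z\{(\widehat\sigma^2+\epsilon)/n\}^{1/2}\tag{3.2}$$

has asymptotic coverage at least $1-q$. Its expected length is at most $2z[\{\kappa(\rho)v_n+\epsilon+o(1)\}/n]^{1/2}$. Because arbitrary sequences of distributions are allowed, these conclusions are uniform over any class on which the assumptions hold uniformly.

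A single split needs its bias to be negligible only in probability. This is also enough here, after one more step. Suppose that

$$\mathbb P(\sqrt n\,|P\psi-\alpha|>\eta)\le\eta,\qquad 1/\log n\le\eta=\eta_n\to0.\tag{3.3}$$

Let $\alpha^0$ be a single-split estimate. Whenever a fit in Step 2 has a pilot mean $d$ with $|d-\alpha^0|>\eta^{-1/4}N^{-1/2}$, add the constant $\alpha^0-d$ to that fit. We call this *recentering*.

**Proposition 1.** *Suppose that Assumptions 1–2 and (3.3) hold, with $N=\lceil n\eta^{1/4}\rceil$ and $R\le\eta^{-1/8}$. With recentering, parts (a) and (c) of Theorem 1 remain true. Moreover, $\widehat\sigma^2=\sigma_n^2+o_P(1)$ for random variables with $\mathbb E\sigma_n^2\le\kappa(\rho)v_n+o(1)$.*

## 4 A matching lower bound

We now show that $\kappa(r)$ is a limit on the information in the data, and so applies to every procedure.

**Theorem 2 (Optimality of $\kappa$).** *Let $r\in(0,1)$ and $m=\lfloor rn\rfloor$. There are families $\mathcal P_n$, targets $\alpha(P)$ and a learner such that, uniformly over $\mathcal P_n$, Assumptions 1 and 3 hold with $R=\log n$ and $v_n\to1$, and the following is true. If possibly randomized intervals $\mathcal C_n$, based on $n+o(n)$ observations, satisfy*

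$$\liminf_n\inf_{P\in\mathcal P_n}\mathbb P\{\alpha(P)\in\mathcal C_n\}\ge1-q,$$

*then*

$$\liminf_n\sup_{P\in\mathcal P_n}\sqrt n\;\mathbb E\,\mathrm{length}(\mathcal C_n)\ge2z\sqrt{\kappa(r)}.$$

The function $\kappa$ is continuous, and in (3.2) we may take $\rho$ close to $r$ and $\epsilon$ close to zero. Hence $\kappa(r)$ is the infimum of the variance factors that can be guaranteed for all learners, at every confidence level. It equals one exactly when $r\le1/2$. As $r\to1$, it is smaller than the single-split factor by a ratio tending to $e$.

## 5 Inference after model selection in the linear model

In model (1.1), write $Z=(D,X^{\mathrm T})^{\mathrm T}$, $\theta=(\alpha,\beta^{\mathrm T})^{\mathrm T}$ and $M_0=\operatorname{supp}(\beta)$. For a model $M$, let $Z_M=(D,X_M^{\mathrm T})^{\mathrm T}$ and $\Sigma_M=\mathbb E(Z_MZ_M^{\mathrm T})$.

**Assumption 5.** For some $1\le s=o(n)$ and a known constant $C_1$:

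(a) $|M_0|\le s$, $|\theta|\le C_1$, $\mathbb E(\varepsilon^2\mid Z)=\sigma_\varepsilon^2\ge1/C_1$, and $\varepsilon$ has sub-Gaussian norm at most $C_1$.

(b) For every unit vector $x$ with at most $s+1$ nonzero entries, $x^{\mathrm T}Z$ has second moment at least $1/C_1$ and sub-Gaussian norm at most $C_1$.

(c) A selector using at most $r_1n$ observations, for a constant $r_1<1$, returns $\widehat M$ with $|\widehat M|\le s$ and $\mathbb P(M_0\subset\widehat M)\to1$.

We turn the selector into a learner by a one-step version of refitting. Take two further blocks of $n'=\lceil n^{3/4}s^{1/4}\rceil$ observations. From the first, compute the sample version of $\Sigma_{\widehat M}$, and let $\widehat x$ be the first column of its inverse. From the second, compute the least squares estimate $\widehat\theta$ in the model $\widehat M$. Set

$$\psi(O)=\widehat\theta_1+\widehat x^{\mathrm T}Z_{\widehat M}\,(Y-Z_{\widehat M}^{\mathrm T}\widehat\theta),\tag{5.1}$$

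truncated at $\pm\log^2n$. Put $\psi=0$ if either Gram matrix is singular or if $\max(|\widehat x|,|\widehat\theta|)>2C_1$. Since $n'=o(n)$, any $\rho>r_1$ can be used.

**Corollary 1.** *Under Assumption 5, the learner (5.1) satisfies (3.3) for some $\eta_n$. Apply W-Split as in Proposition 1, with $R\to\infty$ slowly enough. Then*

$$\sqrt n(\widetilde\alpha-\alpha)/\widehat\sigma\rightsquigarrow N(0,1),$$

*and $\widehat\sigma^2=\sigma_n^2+o_P(1)$ with*

$$\mathbb E\sigma_n^2\le\kappa(\rho)\,\sigma_\varepsilon^2\,\mathbb E(\Sigma_{\widehat M}^{-1})_{11}+o(1).$$

*If $r_1<1/2$, we may take $\kappa(\rho)=1$.*

For $r_1<1/2$, this is the expected value of the variance bound (5.2) of Wang, He and Xu (2020). They derive that bound under a stability condition, $|M_0|\log p=o(\sqrt n)$ and further conditions on the design. Corollary 1 needs no stability, allows models of size $o(n)$, and places no sparsity condition on the regression of $D$ on $X$. The training fraction $0.3$ used in their simulations lies in the range with no efficiency loss.

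## 6 Concluding remarks

The bias condition that justifies a single split also justifies normal inference from all the data, and the unavoidable cost of training is the factor $\kappa(r)$.

The results are first-order statements. The error terms in our proof decay like $(\log R)^{-1/2}$, the algorithm uses $B^2$ fits, and we have not studied its finite-sample behavior. The weights can be negative and can magnify an under-fitting bias by a factor of order $\sqrt R$, which is why $R$ appears in Assumption 3. Finally, Theorem 2 concerns the class of all learners. A particular model, such as (1.1), may allow shorter intervals.

## Supplementary Materials

Section S.1 shows that the reweighted score is stable. Section S.2 proves normality for an ideal version of the estimator, and Section S.3 deduces Theorem 1. Section S.4 proves Proposition 1 and Corollary 1, and Section S.5 proves Theorem 2. Throughout, $n$ is large, $L=\log R\ge1$, and $C$ denotes constants that do not depend on $n$.

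### S.1 Stability of the reweighted score

The data are held fixed in this section. For a Hilbert-valued function $F$ of a set $A\subset[n]$, define

$$\partial_jF(A)=F(A)-F(A\setminus\{j\}),\qquad \mathsf T_pF(A)=\mathbb E_SF(S),$$

where $S$ keeps each element of $A$ independently with probability $p$. We call $S$ a $p$-thinning of $A$. Put $\chi_j=(1_{(j\in S)}-p)/(1-p)$.

**Lemma 1.** *The operators $\partial_j$ and $\mathsf T_p$ commute. For distinct $j,k\in A$,*

$$\partial_j\mathsf T_pF(A)=\mathbb E_S\{\chi_jF(S)\},\qquad \partial_j\partial_k\mathsf T_pF(A)=\mathbb E_S\{\chi_j\chi_kF(S)\}.$$

*Moreover,*

$$\sum_j\|\partial_j\mathsf T_pF(A)\|^2+\sum_{j,k}\|\partial_j\partial_k\mathsf T_pF(A)\|^2\le C_p\,\mathbb E_S\|F(S)\|^2.$$

*Proof.* A thinning of $A\setminus\{j\}$ has the law of $S\setminus\{j\}$, which gives commutation. It also has density $1-\chi_j$ with respect to the law of $S$, which gives the two identities. The bound is Bessel's inequality for the orthogonal variables $\chi_j$ and $\chi_j\chi_k$, $j<k$. Here we use that $\partial_j^2=\partial_j$ and that terms with an index outside $A$ vanish. ∎

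Let $\nu$ be a probability measure on subsets of $[n]$, and write $\nu(\cdot)$ for its expectation. Put $u=\nu(\bar\psi)$. Define $\Psi:\mathcal H\to L^2(\nu)$ by $(\Psi y)(S)=\langle\bar\psi_S-u,y\rangle$, and let

$$\Lambda=\Psi^*\Psi=\nu(\bar\psi\otimes\bar\psi)-u\otimes u,\qquad y_t=(I+t\Lambda)^{-1}u,\qquad w_t=1-t\Psi y_t.$$

Then $\nu(w_t)=1$ and $\nu(w_t\bar\psi)=y_t$, and $\langle\bar\psi_S,y_t\rangle+w_t(S)/t$ does not depend on $S$. Therefore $w_t$ minimizes $\|\nu(w\bar\psi)\|^2+\nu(w^2)/t$ subject to $\nu(w)=1$. Comparison with $w=1$ gives

$$\nu(w_t^2)\le1+tC_0^2.\tag{S.1}$$

Let $f=(\bar\psi,\bar\psi\otimes\bar\psi)$, with the Hilbert–Schmidt norm on the second coordinate. Then $y_t$ is a function of $\mathcal M=\nu(f)$, and we set

$$\mathcal F(\mathcal M)=\frac1L\int_1^Ry_t\,\frac{dt}t.$$

The possible values of $\mathcal M$ form a bounded convex set, on which $(I+t\Lambda)^{-1}$ is a contraction. Differentiating this inverse shows that the first two derivatives of $\mathcal F$ are bounded there by $CR$ and $CR^2$.

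The *ideal score* is $a(A)=\mathcal F(\mathsf T_\pi f(A))$. It depends only on the observations indexed by $A$. Since $\|y_t\|\le\|u\|$, and by (S.1),

$$\|a(A)\|^2\le\mathsf T_\pi\|\bar\psi\|^2(A)\le C_0^2,\qquad \sup|a(A)|\le CK\sqrt R.\tag{S.2}$$

In particular, averaging over the data gives $\mathbb E\|a(A)\|^2\le v_n$.

**Lemma 2.** *For every data set, every $A$ and every $c\in\mathbb R^n$,*

$$\Big\|\sum_jc_j\partial_ja(A)\Big\|\le C\Big(\frac{|c|}{\sqrt L}+R^2\max_j|c_j|\Big).$$

*Proof.* Let $\nu$ be the law of a $\pi$-thinning of $A$, and let $\mathcal M=\mathsf T_\pi f$. Taylor's formula gives $\partial_ja=\mathcal F'(\mathcal M)\partial_j\mathcal M+O(R^2\|\partial_j\mathcal M\|^2)$. By Lemma 1, $\sum_j\|\partial_j\mathcal M\|^2\le C$, so the remainders give the second term of the bound.

By Lemma 1 again, $\sum_jc_j\partial_j\mathcal M=\nu(\ell f)$, where $\ell=\sum_{j\in A}c_j\chi_j$ has mean zero. The derivatives in the direction $\nu(\ell f)$ are $\dot u=\Psi^*\ell$ and $\dot\Lambda y=\Psi^*(\ell\,\Psi y)$. Hence

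$$\dot y_t=(I+t\Lambda)^{-1}\Psi^*(\ell w_t).$$

Since $\int_0^\infty\lambda(1+t\lambda)^{-2}dt\le1$ for $\lambda\ge0$, the spectral theorem gives

$$\int_0^\infty\nu\big[\{\Psi(I+t\Lambda)^{-1}x\}^2\big]\,dt\le\|x\|^2,\qquad x\in\mathcal H.\tag{S.3}$$

For a unit vector $x$,

$$\langle x,\dot{\mathcal F}\rangle=\frac1L\int_1^R\nu\Big\{\frac{\ell w_t}t\cdot\Psi(I+t\Lambda)^{-1}x\Big\}dt.$$

The Cauchy–Schwarz inequality and (S.3) therefore yield

$$\|\dot{\mathcal F}\|^2\le\frac1{L^2}\int_1^R\nu(\ell^2w_t^2)\,\frac{dt}{t^2}.\tag{S.4}$$

We have $\nu(w_t^2)=1+t^2\nu\{(\Psi y_t)^2\}$. So (S.3) with $x=u$ gives $\int_1^R\nu(w_t^2)t^{-2}dt\le1+C_0^2$. Put $\varsigma=|c|/(1-\pi)$. The region $\ell^2\le2\varsigma^2L$ thus contributes at most $C\varsigma^2L$ to the integral in (S.4).

Hoeffding's inequality gives $\nu(|\ell|>x)\le2e^{-x^2/(2\varsigma^2)}$, so that

$$\nu\big(\ell^2\,1_{(\ell^2>2\varsigma^2L)}\big)\le4\varsigma^2(L+1)/R.$$

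As $|w_t|\le Ct$, the remaining region also contributes at most $C\varsigma^2L$. Thus $\|\dot{\mathcal F}\|^2\le C|c|^2/L$. ∎

Let $U=\mathsf T_\rho a$. Applying Jensen's inequality and Lemma 1 to $F=\sum_jc_j\partial_ja$, we obtain

$$\Big\|\sum_jc_j\partial_jU(A)\Big\|^2+\sum_k\Big\|\sum_jc_j\partial_k\partial_jU(A)\Big\|^2\le C\Big(\frac{|c|^2}L+R^4\max_jc_j^2\Big).\tag{S.5}$$

This holds for all data sets and all $c$, so it may be evaluated at a data-dependent $c$.

### S.2 The ideal statistic

For $A\subset[n]$, define

$$\gamma_i(A)=\frac{1_{(i\in A)}}{\sqrt n}\,U(A\setminus\{i\})(O_i),\qquad T(A)=\sum_i\gamma_i(A),\qquad \Gamma(A)=\sum_j\gamma_j(A)\,\partial_jT(A).$$

We omit the argument when $A=[n]$. Each $\gamma_i$ has mean zero given the observations other than $O_i$. Hence, if $F(A)$ depends only on the observations in $A$,

$$\mathbb E(TF)=\sum_k\mathbb E(\gamma_k\,\partial_kF).\tag{S.6}$$

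**Lemma 3.** $\mathbb E\Gamma=\mathbb ET^2\le\kappa(\rho)v_n$.

*Proof.* The equality is (S.6) with $F=T$. Let $U_{i,A}$ and $a(S)_A$ be the Hoeffding components, indexed by $A$, of $U([n]\setminus\{i\})$ and $a(S)$ as functions of the data. The component of $T$ indexed by $A'$ is $n^{-1/2}\sum_{i\in A'}U_{i,A'\setminus\{i\}}(O_i)$. By the Cauchy–Schwarz inequality,

$$\mathbb ET^2\le\frac1n\sum_i\sum_{A\not\ni i}(|A|+1)\,\mathbb E\|U_{i,A}\|^2.$$

With $S$ a $\rho$-thinning of $[n]\setminus\{i\}$, we have $U_{i,A}=\mathbb E_S\{1_{(A\subset S)}a(S)_A\}$. So $\|U_{i,A}\|^2\le\rho^{|A|}\mathbb E_S\|a(S)_A\|^2$. It remains to use $(|A|+1)\rho^{|A|}\le\kappa(\rho)$ and $\sum_A\mathbb E\|a(S)_A\|^2\le v_n$. ∎

We next record some moment bounds. Write

$$g_j=\partial_jT,\qquad J_{ik}=\partial_k\gamma_i,\qquad H_{jk}=\partial_j\partial_kT,\qquad H^i_{jk}=n^{-1/2}\,\partial_j\partial_kU([n]\setminus\{i\})(O_i).$$

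Note that $J_{ii}=\gamma_i$, that $H_{jj}=g_j$, and that row and column $i$ of $H^i$ vanish. The vector $\gamma^{(i)}=\gamma([n]\setminus\{i\})=\gamma-J_{\cdot i}$ does not involve $O_i$. By (S.2) and Lemma 1, applied to the scalar function $a(\cdot)(O_i)$,

$$\max_{i,A}|\gamma_i(A)|+\max_i\big(|J_{i\cdot}|+\|H^i\|\big)\le\tau_n:=CK\sqrt{R/n}=n^{-1/2+o(1)}.\tag{S.7}$$

From now on, $S$ is a $\rho$-thinning of $[n]$ and $\chi$ is defined with $p=\rho$. Put

$$e_i(S)=\frac{1_{(i\notin S)}\,a(S)(O_i)}{(1-\rho)\sqrt n},\qquad \zeta(S)=\sum_ie_i(S),\qquad Q=\mathbb E_S|e(S)|^2.$$

Then $\gamma=\mathbb E_Se$ and $T=\mathbb E_S\zeta$. Lemma 1 and the identity $\chi_ke_k=-\rho e_k/(1-\rho)$ give, for $j\ne k$,

$$J_{jk}=\mathbb E_S(\chi_ke_j),\qquad g_k=\mathbb E_S(\chi_k\zeta)+\frac{\gamma_k}{1-\rho},\qquad H_{jk}=\mathbb E_S(\chi_j\chi_k\zeta)+\frac{J_{jk}+J_{kj}}{1-\rho}.\tag{S.8}$$

Given $S$ and the observations in it, the $e_i$ are independent, centered and bounded by $C\tau_n$, and their variances have a bounded sum. Hence $\mathbb E\zeta^4\le C$ and $\mathbb E\exp(\sqrt n|e|^2)\le e^{C\sqrt n}$. By the inequalities of Jensen and Markov, $Q\le C$ outside an event of probability $e^{-\sqrt n}$.

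Bessel's inequality and (S.8) give $|\gamma|^2+\|J\|^2\le CQ$. All quantities in this section that are built from $\gamma$ are bounded by fixed powers of $n$. In taking their expectations, we may therefore treat $|\gamma|$, $\|J\|$ and $\max_i|\gamma^{(i)}|$ as bounded.

The rule $\partial_k(FF')=F'\partial_kF+F\partial_kF'-\partial_kF\,\partial_kF'$ yields

$$\partial_k\Gamma=(J^{\mathrm T}g)_k+(H\gamma)_k-\sum_jJ_{jk}H_{jk}.\tag{S.9}$$

By (S.8), Bessel's inequality and (S.9),

$$\mathbb E\Big\{|g|^2+\|H\|^2+\Gamma^2+\sum_k(\partial_k\Gamma)^2\Big\}\le C.\tag{S.10}$$

The next lemma allows $\Gamma$ to be treated as a constant in Stein's identity, even though it need not concentrate.

**Lemma 4.** *There are variables $\omega_i$, each with mean zero given the observations other than $O_i$, such that*

$$\mathbb E\sum_i\omega_i^2\to0,\qquad \mathbb E\Big|\sum_k\gamma_k\partial_k\Gamma-\sum_i\omega_i\Big|\to0.$$

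*Proof.* Take $A=[n]\setminus\{i\}$ and $c=\gamma^{(i)}$ in (S.5). The functions on its left side do not involve $O_i$. Their values at $O_i$, divided by $\sqrt n$, are $J_{i\cdot}\gamma^{(i)}$ and the entries of $H^i\gamma^{(i)}$. Integrating over $O_i$ first and then summing over $i$, we get

$$\mathbb E\sum_i\big\{(J_{i\cdot}\gamma^{(i)})^2+|H^i\gamma^{(i)}|^2\big\}\le C(L^{-1}+R^4\tau_n^2)\to0.\tag{S.11}$$

We have $(J\gamma)_i=J_{i\cdot}\gamma^{(i)}+J_{i\cdot}J_{\cdot i}$ and $\sum_i(J_{i\cdot}J_{\cdot i})^2\le\tau_n^2\|J\|^2$. It follows that

$$\mathbb E|J\gamma|^2\to0.\tag{S.12}$$

Set $\omega_i=\gamma^{(i)\mathrm T}H^i\gamma^{(i)}$. It has the required conditional mean, and $\mathbb E\sum_i\omega_i^2\to0$ by (S.11). From (S.9),

$$\sum_k\gamma_k\partial_k\Gamma=g^{\mathrm T}J\gamma+\gamma^{\mathrm T}H\gamma-\sum_{j,k}\gamma_kJ_{jk}H_{jk}.$$

The first term tends to zero in $L^1$ by (S.10) and (S.12). So does the third, which is at most $\tau_n\|J\|\|H\|$ in absolute value.

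For the second term, write $H_{jk}=\sum_i\partial_j\partial_k\gamma_i$ and use $\partial_i\gamma_i=\gamma_i$ when $j=i$ or $k=i$. This gives

$$\gamma^{\mathrm T}H\gamma=2\gamma^{\mathrm T}J\gamma-\sum_i\gamma_i^3+\sum_i\gamma^{\mathrm T}H^i\gamma.$$

The first two terms here vanish in $L^1$ by (S.12) and (S.7). Substituting $\gamma=\gamma^{(i)}+J_{\cdot i}$ in the last,

$$\Big|\sum_i\gamma^{\mathrm T}H^i\gamma-\sum_i\omega_i\Big|\le2\|J\|\Big(\sum_i|H^i\gamma^{(i)}|^2\Big)^{1/2}+\tau_n\|J\|^2,$$

which tends to zero in $L^1$ by (S.11). ∎

**Lemma 5.** *Every subsequential limit $(T_\infty,\Gamma_\infty)$ of $(T,\Gamma)$ satisfies $\Gamma_\infty\ge0$ and $T_\infty\mid\Gamma_\infty\sim N(0,\Gamma_\infty)$. Under Assumption 4, $\Gamma_\infty>0$ almost surely.*

*Proof.* Let $\Delta(A)=n^{-1/2}\sum_{i\in A}h(O_i)$, with $h=0$ if Assumption 4 is not imposed. Put $\Xi=(T,\Gamma,\Delta)$. By Lemma 3 and (S.10), $\mathbb E|\Xi|^2+\mathbb E\sum_k|\partial_k\Xi|^2\le C$.

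Let $\varphi$ be a bounded function on $\mathbb R^3$ with bounded first and second derivatives, and denote its first partial derivatives by $\varphi_1,\varphi_2,\varphi_3$. By (S.6), Taylor's formula and (S.7),

$$\mathbb E\{T\varphi(\Xi)\}=\mathbb E\Big\{\varphi_1(\Xi)\Gamma+\varphi_2(\Xi)\sum_k\gamma_k\partial_k\Gamma+\varphi_3(\Xi)\sum_k\gamma_k\partial_k\Delta\Big\}+O(\tau_n).\tag{S.13}$$

The middle term tends to zero by Lemma 4, because

$$\Big|\mathbb E\Big\{\varphi_2(\Xi)\sum_i\omega_i\Big\}\Big|=\Big|\sum_i\mathbb E\big[\omega_i\,\partial_i\{\varphi_2(\Xi)\}\big]\Big|\le C\Big(\mathbb E\sum_i\omega_i^2\Big)^{1/2}.$$

Pass to a subsequence along which $\Xi$ converges in law. The second moment bound lets us take limits in (S.13). With $\varphi=e^{\mathrm isT}f_0(\Gamma)$, for smooth compactly supported $f_0$, we find

$$\mathbb E(T_\infty e^{\mathrm isT_\infty}\mid\Gamma_\infty)=\mathrm is\,\Gamma_\infty\,\mathbb E(e^{\mathrm isT_\infty}\mid\Gamma_\infty).$$

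Almost surely, this holds for all rational $s$, and then for all $s$ by continuity. Solving this differential equation shows that the conditional characteristic function is $\exp(-s^2\Gamma_\infty/2)$. As it is bounded, $\Gamma_\infty\ge0$.

Now impose Assumption 4. By (S.1),

$$\{\langle a(S),h\rangle-1\}^2\le CR\;\mathsf T_\pi\{P(\psi h)-1\}^2(S).$$

Since $\rho\pi>r$, a twice-thinned set has fewer than $m$ elements with exponentially small probability. Hence $\langle a(S),h\rangle\to1$ in $L^2$. Conditioning on $S$ and its observations, and using (S.2) to bound the conditional variance, we obtain

$$\sum_k\gamma_k\partial_k\Delta=\mathbb E_S\Big\{\frac1{(1-\rho)n}\sum_{k\notin S}a(S)(O_k)h(O_k)\Big\}\to1\quad\text{in }L^2.$$

Taking $\varphi=f_0(\Gamma)\arctan\Delta$ in (S.13) gives

$$\mathbb E\{T_\infty f_0(\Gamma_\infty)\arctan\Delta_\infty\}=\mathbb E\{f_0(\Gamma_\infty)/(1+\Delta_\infty^2)\}.$$

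Let $f_0$ decrease to the indicator of $\{0\}$. The left side tends to zero, since $T_\infty=0$ on $\{\Gamma_\infty=0\}$. Therefore $\mathbb P(\Gamma_\infty=0)=0$. ∎

### S.3 Proof of Theorem 1

We show that

$$\sqrt n(\widetilde\alpha-\alpha)-T\to0\ \text{ in }L^2,\qquad \widehat\Gamma-\Gamma\to0\ \text{ in }L^1.\tag{S.14}$$

Parts (a) and (c) then follow from Lemma 5. That lemma and (S.10) also show that the negative part of $\Gamma$ vanishes in $L^1$, so part (b) follows from Lemma 3. The splits are exchangeable, so the bounds below are uniform in $b$.

*The weights.* Let $G_b$ be the true covariance matrix of the fits in Step 2, and let $w_b(t)$ be the weights computed from it. Apply Section S.1 to the empirical distribution of the $B$ inner subsets, with moments $\mathcal M_B$. The centered score obtained from the weights $w_b(t)$ is then $\mathcal F(\mathcal M_B)$. Since $\mathcal F$ is $CR$-Lipschitz,

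$$\mathbb E\|\mathcal F(\mathcal M_B)-a(S_b)\|^2\le CR^2/B\to0.$$

Put $\delta_b=\|\widehat G_b-G_b\|/B$. Given the fits, its second moment is at most $CK^4/N$. Subtract the first-order conditions for $\widehat w_b(t)$ and $w_b(t)$, and take the inner product with $\widehat w_b(t)-w_b(t)$. Together with (S.1), this gives

$$\sqrt B\,|\widehat w_b(t)-w_b(t)|\le t\delta_b\sqrt B\,|w_b(t)|\le CR^{3/2}\delta_b,\qquad \sqrt B\,|\widehat w_b|\le C\sqrt R\,(1+R\delta_b).\tag{S.15}$$

As $R^3K^4/N\to0$, we conclude that

$$\mathbb E\|\widehat\psi_b-P\widehat\psi_b-a(S_b)\|^2\to0.\tag{S.16}$$

*The bias.* The weights sum to one, so

$$n(P\widehat\psi_b-\alpha)^2\le B|\widehat w_b|^2\cdot\frac1B\sum_ln(P\psi_{bl}-\alpha)^2.\tag{S.17}$$

Given the fits, the first factor has mean at most $CR$ by (S.15). Inner subsets with fewer than $m$ elements are exponentially rare, and $|\alpha|\le K+o(1)$. By Assumption 3, the mean of (S.17) tends to zero. This is the only use of that assumption.

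*The estimator.* Let $\widehat\zeta_b=\sqrt n(\widehat\alpha_b-\alpha)$, and let $\widehat e^{\,b}$ be the vector with entries $1_{(i\notin S_b)}\{\widehat\psi_b(O_i)-\widehat\alpha_b\}/\{(1-\rho)\sqrt n\}$. Given $S_b$, the test observations are independent of $\widehat\psi_b$ and $a(S_b)$. Their number is exponentially concentrated around $(1-\rho)n$. Thus (S.16) and (S.17) give

$$\mathbb E\{\widehat\zeta_b-\zeta(S_b)\}^2+\mathbb E|\widehat e^{\,b}-e(S_b)|^2\to0.$$

Given the data, the $S_b$ are independent. So the averages $\widehat T$ and $\widehat\gamma$ of $\widehat\zeta_b$ and $\widehat e^{\,b}$ satisfy $\mathbb E(\widehat T-T)^2+\mathbb E|\widehat\gamma-\gamma|^2\to0$. This proves the first half of (S.14).

*The variance estimator.* Let $\chi^b$ be the vector $\chi$ for $S_b$. By (3.1) and (S.8),

$$\widehat\Gamma=\frac{|\widehat\gamma|^2}{1-\rho}+\frac1B\sum_b(\widehat\gamma^{\mathrm T}\chi^b)(\widehat\zeta_b-\widehat T),\qquad \Gamma=\frac{|\gamma|^2}{1-\rho}+\mathbb E_S\{(\gamma^{\mathrm T}\chi)(\zeta-T)\}.$$

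The entries of $\widehat e^{\,b}$ sum to zero, and $\chi^b$ is constant on their support, so the two vectors are orthogonal. Also, $\chi^b$ is independent of $(\widehat\gamma-\widehat e^{\,b}/B,\gamma)$. Therefore

$$\mathbb E\{(\widehat\gamma-\gamma)^{\mathrm T}\chi^b\}^2\le C\,\mathbb E|\widehat\gamma-\widehat e^{\,b}/B-\gamma|^2\to0.$$

By the Cauchy–Schwarz inequality, we may replace $\widehat\gamma,\widehat\zeta_b,\widehat T$ in $\widehat\Gamma$ by $\gamma,\zeta(S_b),T$, with an error vanishing in $L^1$. The resulting summands are independent and identically distributed given the data. They have bounded second moments, since $\mathbb E\zeta^4$ and $\mathbb E(\gamma^{\mathrm T}\chi)^4$ are bounded. Their average is thus within $CB^{-1/2}$ of its conditional mean in $L^2$. This completes the proof of (S.14). ∎

### S.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Recentering changes neither the centered scores nor the weights, so only (S.17) needs a new bound. Let $\lambda=\eta^{-1/4}$. The event $E=\{\sqrt N|\alpha^0-\alpha|\le\lambda/3\}$ has probability tending to one, because $\sqrt n(\alpha^0-\alpha)=O_P(1)$.

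For a fit $\psi$ with pilot mean $d$, let $\xi=\sqrt N(d-P\psi)$. Then $\mathbb E(\xi^4\mid\psi)\le C$. Call the fit good if $\sqrt n|P\psi-\alpha|\le\eta$ and $|\xi|\le\lambda/3$. On $E$, good fits are unchanged. After recentering, every fit has a pilot mean within $\lambda/\sqrt N$ of $\alpha^0$. So on $E$, $\sqrt n$ times its absolute bias is at most

$$\beta_*=\eta+\sqrt{n/N}\,(|\xi|+4\lambda/3)\,1_{(\text{not good})}.$$

By (3.3) and the fourth moment bound,

$$\mathbb E\beta_*^2\le C\{\eta^2+(n/N)(\lambda^2\eta+\lambda^{-2})\}\le C\eta^{1/4},\qquad \mathbb E\beta_*^4\le n^{o(1)}.$$

By (S.15), $B|\widehat w_b|^2\le CR$ outside an event of probability at most $n^{-1+o(1)}$. Comparison with equal weights shows that $B|\widehat w_b|^2\le1+RK^2$ always. The Cauchy–Schwarz inequality on the exceptional event now gives

$$\mathbb E\{1_E\,n(P\widehat\psi_b-\alpha)^2\}\le CR\eta^{1/4}+o(1)\to0.$$

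So (S.14) holds after multiplication by $1_E$. The claims follow with $\sigma_n^2=\max(\Gamma,0)$. ∎

*Proof of Corollary 1.* When $|\widehat x|,|\widehat\theta|\le2C_1$, the score (5.1) is a bounded constant plus a product of two uniformly sub-Gaussian variables. Hence Assumption 1 holds, and truncation changes the score by $O(e^{-c\log^2n})$ in $L^2(P)$.

Condition on $\widehat M=M\supset M_0$, and let $\theta_M$ be the corresponding part of $\theta$. The Gram matrices of the two blocks are within $O_P(\sqrt{s/n'})$ of $\Sigma_M$ in operator norm (Vershynin, 2018, Theorem 4.7.1). Let $\iota$ be the first coordinate vector. It follows that $|\iota-\Sigma_M\widehat x|$ and $|\widehat\theta-\theta_M|$ are $O_P(\sqrt{s/n'})=o_P(1)$, uniformly in $M$. In particular, the score is set to zero with vanishing probability.

Before truncation,

$$P\psi-\alpha=(\iota-\Sigma_M\widehat x)^{\mathrm T}(\widehat\theta-\theta_M).$$

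Given the first block and the covariates of the second, this has mean zero and variance $O_P(s/n'^2)=o_P(1/n)$. This proves (3.3).

The same estimates show that $\psi$ differs from $\alpha+\iota^{\mathrm T}\Sigma_M^{-1}Z_M\varepsilon$ by $o_P(1)$ in $L^2(P)$. Therefore $\operatorname{Var}_P(\psi)=\sigma_\varepsilon^2(\Sigma_M^{-1})_{11}+o_P(1)$, and $P(\psi h)=1+o_P(1)$ for $h=D\varepsilon/\sigma_\varepsilon^2$. Both quantities are bounded. Hence $v_n=\sigma_\varepsilon^2\mathbb E(\Sigma_{\widehat M}^{-1})_{11}+o(1)$, and Assumption 4 holds if $R$ grows slowly enough. Proposition 1 applies. ∎

### S.5 Proof of Theorem 2

We use a random-sign mixture, a device familiar from nonparametric testing (Ingster and Suslina, 2003). Fix $k$ with $kr^{k-1}=\kappa(r)$, and put

$$\delta=1/\log n,\qquad \mu_0=\delta/\sqrt n,\qquad c_n=(km^{k-1}/n)^{1/2}.$$

An observation is an array of independent signs $O^{jl}\in\{-1,1\}$, for $j\le n$ and $l\le k$, with means $\mu_{jl}\in\{-\mu_0,\mu_0\}$. Let $\mathcal P_n$ consist of all such distributions, and set

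$$\alpha(P)=c_n\sum_{j=1}^n\prod_{l=1}^k\mu_{jl}.$$

Note that $|\alpha(P)|\le C\delta^k$.

*The learner.* With $\bar O^{jl}$ denoting training means, take

$$\psi(o)=\sum_{j,l}\lambda_{jl}\,o^{jl},\qquad \lambda_{jl}=\frac{c_n}k\prod_{l'\ne l}\bar O^{jl'}.$$

The quantity $|\lambda|^2$ is an average of $n$ independent terms with bounded moments of every order. Its mean is $\{1+(m-1)\mu_0^2\}^{k-1}\to1$. Hence $v_n=(1-\mu_0^2)\mathbb E|\lambda|^2\to1$. The variable $P\psi=\sum_{j,l}\lambda_{jl}\mu_{jl}$ has mean $\alpha(P)$ and variance at most $k\mu_0^2\mathbb E|\lambda|^2=O(\delta^2/n)$. So Assumption 3 holds with $R=\log n$.

To meet Assumption 1, replace $\psi$ by zero when $|\lambda|^2>2$, and otherwise truncate it at $\pm\log n$. By the inequalities of Rosenthal and Hoeffding, the effect of these changes on the preceding moments is smaller than every power of $n$. All these estimates are uniform over $\mathcal P_n$.

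*The mixture.* Let $b_n=\delta^{-k}n^{-1/2}$, which tends to zero. For $\vartheta\in\mathbb R$, put $\mu_{jl}=\mu_0\xi_{jl}$, where the rows of signs $\xi_{j\cdot}$ are independent with probabilities

$$2^{-k}\Big(1+\vartheta b_n\prod_l\xi_{jl}\Big).$$

If $|\vartheta|b_n>1$, use uniform signs instead. For fixed $\vartheta$, we have $\sum_j\prod_l\xi_{jl}=n\vartheta b_n+O_P(\sqrt n)$, and so

$$\sqrt n\,\alpha(P)=\sqrt{\kappa(r)}\,\vartheta+o_P(1).\tag{S.18}$$

Relative to $\vartheta=0$, the marginal likelihood of the $n+o(n)$ observations is

$$\prod_{j=1}^n\Big(1+\vartheta b_n\prod_lt_{jl}\Big),\qquad t_{jl}=\mathbb E_0(\xi_{jl}\mid\text{data})=\tanh\Big\{\operatorname{artanh}(\mu_0)\sum_iO_i^{jl}\Big\}.$$

Under $\vartheta=0$, the $t_{jl}$ are independent, identically distributed, symmetric and bounded by one. The argument of $\tanh$ has second moment $\delta^2\{1+o(1)\}$ and fourth moment $O(\delta^4)$. Hence $\mathbb E_0t_{jl}^2=\delta^2\{1+o(1)\}$.

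The variables $b_n\prod_lt_{jl}$ are thus centered and uniformly small, and their variances sum to $1+o(1)$. Their sum $W_n$ tends in law to $N(0,1)$, and the log-likelihood ratio is

$$\vartheta W_n-\vartheta^2/2+o_P(1).\tag{S.19}$$

*The length.* Give $\vartheta$ a $N(0,s_0^2)$ prior. The likelihood ratios have mean one, as do their limits, so they are uniformly integrable and $W_n$ is tight under the mixture. Apply (S.19) and dominated convergence in $\vartheta$, first on events where $W_n$ is bounded. The posterior of $\vartheta$ then approaches, in expected total variation, a normal law with variance $s_1^2=s_0^2/(1+s_0^2)$.

Fix $\epsilon>0$. Multiply $\mathcal C_n$ by $\{n/\kappa(r)\}^{1/2}$ and extend it by $\epsilon$ on each side. Call the result $\mathcal C_n'$. By (S.18) and uniform coverage, it contains $\vartheta$ with probability at least $1-q-o(1)$ under the mixture.

A normal law with variance $s_1^2$ gives an interval of length $x$ probability at most $2\Phi\{x/(2s_1)\}-1$, which is concave for $x\ge0$. By Jensen's inequality,

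$$1-q-o(1)\le2\Phi\Big\{\frac{\mathbb E\,\mathrm{length}(\mathcal C_n')}{2s_1}\Big\}-1.$$

The supremum over $\mathcal P_n$ is at least the average under the mixture, so

$$\liminf_n\sup_{P\in\mathcal P_n}\sqrt n\;\mathbb E\,\mathrm{length}(\mathcal C_n)\ge\sqrt{\kappa(r)}\,(2zs_1-2\epsilon).$$

Letting $s_0\to\infty$ and $\epsilon\to0$ completes the proof. ∎
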